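# Testing for Treatment Effect Heterogeneity on an Unknown Natural Parameter Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference in natural parameters (DINA) of Gao and Hastie removes heterogeneity that is an artefact of the mean scale, provided the right scale is known. We ask how hard it is to detect heterogeneity that no scale removes. Suppose the conditional means are $s$-Hölder functions of $d\ge2$ covariates, and the variance function defining the scale is unknown and $\alpha$-Hölder. We show that the minimax separation exponent is $\min\{2s/(4s+d),\,(1+\alpha)s/(2s+d)\}$. If $\alpha>d/(4s+d)$, all such scales can be ruled out together at the classical rate for a single scale, with no logarithmic loss. If $\alpha=0$, testing is as hard as estimating both conditional means, up to logarithms, even in a randomized trial with binary responses.

*Keywords:* Heterogeneous treatment effect; Exponential family; Removable interaction; Minimax testing

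## 1. Introduction

Whether a treatment effect is heterogeneous depends on how it is measured. Let $\mu_0(x)$ and $\mu_1(x)$ be the conditional means under control and treatment. An increasing link $g$ defines the effect
$$\tau_g(x)=g(\mu_1(x))-g(\mu_0(x)).$$
When $g$ is the canonical link of an exponential family, $1/g'$ is the variance function and $\tau_g$ is the DINA of Gao and Hastie (2021). One of their arguments for DINA is that the mean difference can vary merely because the baseline risk varies.

DINA itself is open to this objection, for two reasons.

1. The type of response does not determine the relevant scale. A constant risk ratio generally appears as a varying odds ratio.
2. Even if the family is correct, omitting a prognostic variable changes the link.

It is therefore natural to test whether $\tau_g$ is constant for *some* $g$. We find the minimax separation rate of this problem when $g'$ is $\alpha$-Hölder. It is
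$$
\begin{cases}
n^{-2s/(4s+d)}\ \text{ up to constants},&\alpha>\alpha^*,\\[2pt]
n^{-(1+\alpha)s/(2s+d)}\ \text{ up to logarithms},&\alpha\le\alpha^*,
\end{cases}
\qquad \alpha^*=\frac d{4s+d}. \tag{1}
$$
This holds for all $s>0$, $d\ge2$ and $\alpha\in[0,1]$. For example, with Lipschitz means and four covariates, the exponent rises from $1/6$ at $\alpha=0$ to $1/4$ at $\alpha=1/2$ and then stays there. For $s>d/4$ our test needs neither knowledge nor smoothness of the propensity score.

Section 2 states the problem and reviews earlier work. Section 3 relates our links to exponential families and non-collapsibility. Section 4 constructs the test, Section 5 gives the lower bounds, and Section 6 lists what remains open. The appendix contains the proofs.

## 2. Background

### 2.1 Problem formulation

We observe $n$ independent copies of $(X,W,Y)$, where $X\in[0,1]^d$ has density $f_X$, $d\ge 2$, and $W\in\{0,1\}$. Norms and inner products of functions refer to Lebesgue measure.

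**Assumption 1 (Identification).** $Y=Y(W)$, and $(Y(0),Y(1))$ is independent of $W$ given $X$. Hence $\mu_w(x):=\mathbb E[Y(w)\mid X=x]=\mathbb E[Y\mid X=x,W=w]$.

**Assumption 2 (Overlap).** The functions $q_w(x)=f_X(x)\,\mathbb P(W=w\mid X=x)$ take values in $[\varepsilon,1/\varepsilon]$, for a fixed $\varepsilon\in(0,1/2]$.

Fix $s,L>0$ and put $m=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions $[0,1]^d\to[0,1]$ whose derivatives of orders $1,\dots,m$ are bounded by $L$, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant $L$.

**Assumption 3 (Responses).** $\mu_0,\mu_1\in\mathcal H$, and $\mathbb E[e^{|Y|/B}\mid X,W]\le2$ for a fixed $B\ge2$.

After rescaling, this covers Bernoulli, Poisson and Gaussian responses with bounded means.

Fix $K>1$ and $\alpha\in[0,1]$, and write $\gamma=1+\alpha$. The admissible links are
$$\mathcal G_\alpha=\{g\in C^1(\mathbb R):\ 1\le g'\le K,\ \ |g'(a)-g'(b)|\le K|a-b|^\alpha\}.$$
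For $\alpha=0$ only the bounds on $g'$ matter. A link satisfying these conditions on an interval extends linearly to a member of $\mathcal G_\alpha$. Thus multiples of the logit, probit and log links are included for large $K$ when the means stay away from the boundary.

The *irremovable heterogeneity* is
$$D_\alpha=\inf_{g\in\mathcal G_\alpha,\ \beta\in\mathbb R}\|\tau_g-\beta\|_2 .$$
For $\alpha>0$ the infimum is attained, by the Arzelà–Ascoli theorem. We test
$$H_0:D_\alpha=0\qquad\text{against}\qquad H_1:D_\alpha\ge\rho .$$
The *total error* of a test is the sum of its worst-case type I and type II errors. For fixed $\delta\in(0,1)$, the *minimax separation rate* is the infimum of those $\rho$ for which some test has total error at most $\delta$. Constants $c,C>0$ depend only on $d,s,L,K,\alpha,\varepsilon,B,\delta$.

### 2.2 Literature

Interactions that a transformation can remove go back to Tukey (1949). Satagopan and Elston (2013) study them for binary traits with a parametric family of links. Our null implies that $\mu_1$ is an increasing function of $\mu_0$, which is the hypothesis of state-trace analysis (Bamber, 1979). Deaner and Kwon (2025) use this comonotonicity for extrapolation and note that it can be tested in a trial. The null is also an additive model with an unknown link and one binary component. For related models with smooth links, see Horowitz (2001) on estimation and Lewbel et al. (2015) on testing.

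Nonparametric tests of homogeneity on a fixed scale include those of Crump et al. (2008), Dukes et al. (2024), Lapenta et al. (2026) and Lu and Song (2026). Tests for a change of sign (Gail and Simon, 1985) do not depend on the scale, but they miss irremovable heterogeneity of constant sign. We are not aware of earlier minimax rates for our null.

The rate $n^{-2s/(4s+d)}$ is classical for simple nulls (Ingster and Suslina, 2003). Several ingredients of our test are also known:

- split-sample estimation of quadratic functionals (Bickel and Ritov, 1988);
- minimizing a quadratic statistic over a composite null (Gayraud and Pouet, 2005; Bull and Nickl, 2013);
- pairing fine resolution in one factor with coarse resolution in another (Robins et al., 2008).

Lepski et al. (1999) and Juditsky and Nemirovski (2002) showed that nonsmooth functionals and shape constraints can be nearly as hard as estimating the whole function. Our lower bound is in that spirit. It needs a different construction, because the null ties two functions together at every point.

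## 3. DINA and the choice of scale

### 3.1 Exponential families

The largest link class is generated by natural parameter scales.

**Claim 1.** *Every $g\in\mathcal G_0$ is a uniform limit of members of $\mathcal G_0$ that are constant multiples of canonical links of exponential families.*

So $D_0$ is unchanged if the infimum is restricted to DINAs of exponential families. Taking $\alpha>0$ amounts to a uniform smoothness requirement on the variance function $1/g'$.

### 3.2 Non-collapsibility

Suppose $Y$ follows an exponential family with cumulant function $\psi$ and natural parameter $\eta_0(X)+W\beta+Z$, where $Z$ is unobserved and independent of $(X,W)$. Then
$$\mu_w(x)=M(\eta_0(x)+w\beta),\qquad M(\eta)=\mathbb E\,\psi'(\eta+Z).$$
Every unit has DINA $\beta$, but the DINA conditional on $X$ alone generally varies.

Assume the natural parameter stays in a fixed compact interval inside its domain. Then $M'$ is bounded above and below and $M''$ is bounded, whatever the law of $Z$. Hence a multiple of $M^{-1}$ belongs to $\mathcal G_1$ for a fixed $K$, and $D_1=0$. By (1), protecting a homogeneity test against such omitted variables costs nothing in rate.

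## 4. A test for irremovable heterogeneity

### 4.1 Interpretation

A link $g\in\mathcal G_\alpha$ and a constant $\beta$ define the *curve* $\phi=g^{-1}(g(\cdot)+\beta)$. The identity $\tau_g\equiv\beta$ is equivalent to $\mu_1=\phi(\mu_0)$. Since $\phi'=g'/(g'\circ\phi)$ and $\tau_g-\beta=g(\mu_1)-g(\phi(\mu_0))$, every curve satisfies
$$K^{-1}\le\phi'\le K,\qquad|\phi'(a)-\phi'(b)|\le C|a-b|^\alpha,\qquad\|\mu_1-\phi(\mu_0)\|_2\ge D_\alpha/K. \tag{2}$$

Given a pilot estimator $\hat\mu_0$ with error $c_n$, consider the residual
$$\mu_1-\phi(\hat\mu_0)-\phi'(\hat\mu_0)(\mu_0-\hat\mu_0).$$
It differs from $\mu_1-\phi(\mu_0)$ by $O(c_n^{1+\alpha})$. For a canonical link, the slope $\phi'$ is the variance ratio $V_1/V_0$ in the modified propensity score of Gao and Hastie, and $\alpha=1$ corresponds to their remainder $c_n^2$. With $c_n=n^{-s/(2s+d)}$, the remainder equals $n^{-2s/(4s+d)}$ exactly at $\alpha=\alpha^*$.

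The difficulty is the search over curves. The noise for a single curve already has the target size, so a plain union bound loses a power of $n$. Two observations avoid this loss.

1. Under the null, the relevant part of the curve is traced along one line segment, from a minimizer of $\mu_0$ to a maximizer. Null curves therefore have the entropy of *univariate* $s$-smooth functions, however rough the link is.
2. Fine details of $\phi'$ are numerous but small, so they can be multiplied by coarse estimates of $\mu_0$.

### 4.2 Algorithm

Set
$$\rho_n=\begin{cases}n^{-2s/(4s+d)},&\alpha>\alpha^*,\\ n^{-\gamma s/(2s+d)}\log^4n,&\alpha\le\alpha^*.\end{cases}$$
Let $J$ be the largest integer with $t:=2^{-J}\ge\rho_n^{1/\gamma}$, and put
$$h_j=\{\rho_n2^{j\alpha}(j+1)^{-2}\}^{1/s},\qquad 0\le j\le J.$$
An estimator *with bandwidth $h$* means the piecewise polynomial estimator of Lemma 1 in the appendix.

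**Algorithm 1** (for $\alpha>0$). Divide the data into three folds of nearly equal size, numbered 0, 1 and 2.

1. *Pilot.* On fold 0, compute $\hat\mu_0$ with bandwidth $n^{-1/(2s+d)}$.

2. *Candidate curves.* Let $\Phi$ contain each curve $\phi$ for which some $\bar\mu\in\mathcal H$ satisfies $\phi\circ\bar\mu\in\mathcal H$ and $\|\bar\mu-\hat\mu_0\|_\infty\le t$. Reject if $\Phi$ is empty. Otherwise take the finite nets $\Phi_j\subset\Phi$ and maps $\sigma_j:\Phi\to\Phi_j$ of Lemma 2.

3. *Slope increments.* For $\phi\in\Phi_J$, put $\phi_J=\phi$ and $\phi_j=\sigma_j\phi_{j+1}$ for $j<J$. Define
$$u_0=\phi_0'(\hat\mu_0),\qquad u_j=\phi_j'(\hat\mu_0)-\phi_{j-1}'(\hat\mu_0)\quad(1\le j\le J).$$

4. *Residuals.* On fold $k=1,2$, estimate $\mu_1$ by $\tilde\mu_1^{(k)}$ with bandwidth $h_0$, and $\mu_0$ by $\tilde\mu_{0,j}^{(k)}$ with bandwidth $h_j$. Form
$$\hat R^{(k)}_\phi=\tilde\mu_1^{(k)}-\phi(\hat\mu_0)-\sum_{j=0}^Ju_j\,(\tilde\mu^{(k)}_{0,j}-\hat\mu_0).$$

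5. *Decision.* Reject if $\min_{\phi\in\Phi_J}\langle\hat R^{(1)}_\phi,\hat R^{(2)}_\phi\rangle>C_1\rho_n^2$.

### 4.3 Theoretical properties

**Proposition 1.** *Let Assumptions 1–3 hold. If $s\le d/4$ and $\alpha>0$, suppose also that $q_0,q_1$ are known. For some $C$ and all large $n$, there is a test of $D_\alpha=0$ against $D_\alpha\ge C\rho_n$ with total error at most $\delta$. For $\alpha>0$, Algorithm 1 with a suitable constant $C_1$ is such a test.*

## 5. Lower bounds

**Proposition 2.** *Restrict the model to uniform covariates, propensity score $1/2$ and binary responses. There is $c>0$ such that the following hold.*

*(a) For every $\alpha$ and all large $n$, every test of $D_\alpha=0$ against $D_\alpha\ge cn^{-2s/(4s+d)}$ has total error above $\delta$.*

*(b) For $\alpha\le\alpha^*$, the smallest total error for testing $D_\alpha=0$ against*
$$D_\alpha\ge c\,n^{-\gamma s/(2s+d)}(\log n)^{-4s-16}$$
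*tends to one.*

Propositions 1 and 2 prove (1), with $q_0,q_1$ supplied to the test when $s\le d/4$.

Part (a) is the classical argument. In part (b), the null curve oscillates on a scale finer than the accuracy with which $\mu_0$ can be estimated. The alternative flips the oscillation in random cells of the covariate space. This reverses the ranking of many units between the arms, but the data reveal almost nothing about the flips.

All null distributions in (b) share one link, which depends on $n$. Also, the proof of Proposition 1 applies unchanged to a single known link. Hence the exponent for an unknown link equals that for the least favourable known link in $\mathcal G_\alpha$. The polynomial loss comes entirely from admitting rough scales.

The construction also gives the rate for testing comonotonicity. Let $D_{\rm co}$ be the $L_2$ distance from $(\mu_0,\mu_1)$ to the set of measurable pairs $(\nu_0,\nu_1)$ satisfying
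$$\{\nu_0(x)-\nu_0(x')\}\{\nu_1(x)-\nu_1(x')\}\ge0\quad\text{for all }x,x'.$$

**Proposition 3.** *Under Assumptions 1–3, the minimax rate for testing $D_{\rm co}=0$ against $D_{\rm co}\ge\rho$ lies between $cn^{-s/(2s+d)}(\log n)^{-4s-16}$ and $Cn^{-s/(2s+d)}$.*

## 6. Discussion

An analyst who will assume a Lipschitz variance function need not choose a scale in order to test for heterogeneity at the classical rate. An analyst who wants validity on every monotone scale cannot do polynomially better than estimating both means. Several questions remain.

1. *Logarithms and design.* Our bounds differ by logarithms when $\alpha\le\alpha^*$. We do not cover $d=1$, or an unknown design when $s\le d/4$ and $\alpha>0$.
2. *Implementation.* Algorithm 1 uses the smoothness parameters and searches a large net. It establishes the rate, and we make no claim about its practical performance.
3. *Linear DINA.* One could test whether $\tau_g(x)=x^\top\beta$ for some link. The means then no longer lie on one curve, so Lemma 2 would need a replacement.

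## Appendix A. Proofs

Throughout, $n$ is large.

### A.1 Exponential families

**Proof of Claim 1.** Let $\Gamma'=g$. For $M>0$, consider the densities proportional to $\exp\{\eta y-M\Gamma(y)\}$, $\eta\in\mathbb R$. Integration by parts gives
$$\mathbb E g(Y)=\eta/M,\qquad \operatorname{Cov}(Y,g(Y))=1/M.$$
Since $1\le g'\le K$, we have $\operatorname{Var}Y\le\operatorname{Cov}(Y,g(Y))\le K\operatorname{Var}Y$. Thus $1/(KM)\le\operatorname{Var}Y\le1/M$, and the mean is a bijection of $\mathbb R$ as a function of $\eta$.

The rescaled canonical link $g_M(\mu)=\eta(\mu)/M$ has derivative $1/(M\operatorname{Var}Y)\in[1,K]$. Finally,
$$|g_M(\mu)-g(\mu)|=|\mathbb Eg(Y)-g(\mathbb EY)|\le KM^{-1/2}.\qquad\square$$

### A.2 Upper bound

**Proof of Proposition 1.** We use Lemmas 1 and 2, proved below.

For $\alpha=0$, estimate both means with bandwidth $n^{-1/(2s+d)}$. Their $L_2$ errors are $O_P(n^{-s/(2s+d)})$, uniformly over the model. The functional $D_0$ is $K$-Lipschitz in each mean, so thresholding its plug-in value suffices.

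Now let $\alpha>0$. Write $\rho=\rho_n$, $N_j=\lceil1/h_j\rceil^d$ and $E_j=2^{j\gamma/s}$. The definitions and $d\ge2$ give
$$t^\gamma\asymp\rho,\qquad t\ge n^{-s/(2s+d)}\log^2n,\qquad n\rho^{2+1/s}\ge n\rho^{2+d/(2s)}\ge1. \tag{3}$$
In particular, $h_j\le1$ and $E_J/n\le C\rho^2$. Also $N_j\le n^{2d/(4s+d)+o(1)}$, so Lemma 1 applies to every estimator.

By Lemma 1 and (3), $\|\hat\mu_0-\mu_0\|_\infty\le t$ with probability tending to one. We condition on a pilot with this property. (Rounding its coefficients to multiples of $n^{-2}$ makes the choice of nets measurable.) If the design is unknown, we also condition on all $(X_i,W_i)$, in the event described in Lemma 1.

*Step 1: bias.* By Lemma 2, $\|u_j\|_\infty\le C2^{-j\alpha}$. Moreover, $\sum_ju_j=\phi'(\hat\mu_0)$, and $(u_0,\dots,u_j)$ is determined by $\phi_j\in\Phi_j$.

Let $\xi_j^{(k)}$ be the noise of $\tilde\mu_{0,j}^{(k)}$. We include the noise of $\tilde\mu_1^{(k)}$ as a second term of level $j=0$, with weight $u=-1$. Sums and unions over levels below include this term. Then
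$$\hat R_\phi^{(k)}=R_\phi^{(k)}-\sum_ju_j\xi_j^{(k)},$$
where $R_\phi^{(k)}$ is nonrandom. Taylor's theorem and (2) give
$$\|R_\phi^{(k)}-\{\mu_1-\phi(\mu_0)\}\|_\infty\le Ct^\gamma+C\sum_j2^{-j\alpha}h_j^s\le C\rho. \tag{4}$$
Put $S_\phi=\|\mu_1-\phi(\mu_0)\|_2$. Then $\|R^{(k)}_\phi\|_2\le S_\phi+C\rho$. The definition of $\Phi$ also gives $\|R^{(k)}_\phi\|_\infty\le C$.

*Step 2: a deterministic bound.* Let $a_j=\sqrt{N_jE_j}/n$. We claim that
$$\sum_{j=0}^J(j+1)2^{-j\alpha}a_j\le C\rho^2. \tag{5}$$
The $j$th term is at most
$$C(j+1)^{1+d/s}\,2^{j\lambda}\,\frac{\rho^{-d/(2s)}}n,\qquad\lambda=\frac{1-\alpha(2s+d-1)}{2s}.$$
Since $d(2s+d-1)-(4s+d)=(d-2)(2s+d)\ge0$, the condition $\alpha>\alpha^*$ implies $\lambda<0$. In that case (5) follows from (3).

If $\alpha\le\alpha^*$, the sum is at most $C(\log n)^{2+d/s}\max(1,2^{J\lambda})\rho^{-d/(2s)}/n$. The definition of $\rho$ gives $\rho^{-d/(2s)}/n\le\rho^2(\log n)^{-8-2d/s}$. By (3),
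$$2^{J\lambda}\frac{\rho^{-d/(2s)}}n\asymp\frac{\rho^2}{(nt^{2+d/s})^{1/2}(n\rho^{2+1/s})^{1/2}}\le\rho^2(\log n)^{-2-d/s}.$$
This proves (5). It also follows that $a_j\le C\rho^22^{J\alpha}\le C\rho$.

*Step 3: linear noise.* Apply Lemma 1(i) to $\xi_j^{(2)}$ with $v=R^{(1)}_\phi u_j$ and $x=CE_J$. Take a union bound over $\phi\in\Phi_J$ and $j$. With probability tending to one, for all $\phi\in\Phi_J$,
$$\Big|\Big\langle R_\phi^{(1)},\sum_ju_j\xi_j^{(2)}\Big\rangle\Big|\le C\Big\{(S_\phi+\rho)\sqrt{E_J/n}+E_J/n\Big\}\le C\rho(S_\phi+\rho). \tag{6}$$
The same holds with the folds exchanged.

*Step 4: quadratic noise.* By Lemma 1(ii) and Markov's inequality, with probability at least $1-\delta/8$,
$$\|\xi_j^{(k)}\|_2\le C(j+1)\sqrt{N_j/n}\quad\text{for all }j,k.$$
The bounds in Lemma 1(iii) hold simultaneously with probability tending to one.

For $i\le j$, condition on fold 2 and apply Lemma 1(i) to $\xi_i^{(1)}$ with $v=u_iu_j\xi_j^{(2)}$ and $x=C'E_j$. There are at most $|\Phi_j|$ such functions $v$. The total failure probability is at most $C\sum_j(j+1)|\Phi_j|e^{-C'E_j}$, which is below $\delta/8$ for large $C'$. Outside these events,
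$$|\langle u_i\xi_i^{(1)},u_j\xi_j^{(2)}\rangle|\le C2^{-(i+j)\alpha}\Big\{(j+1)a_j+a_j\sqrt{E_j\log n/n}+a_j^2\log n\Big\}.$$
The last two terms in braces are $o(a_j)$, because $E_j/n\le C\rho^2$ and $a_j\le C\rho$. For $i>j$, exchange the folds. Summing and using (5) gives
$$\Big|\Big\langle\sum_iu_i\xi_i^{(1)},\sum_ju_j\xi_j^{(2)}\Big\rangle\Big|\le C\rho^2. \tag{7}$$

*Step 5: conclusion.* By (4), (6) and (7), with probability at least $1-\delta/2$,
$$|\langle\hat R_\phi^{(1)},\hat R_\phi^{(2)}\rangle-S_\phi^2|\le C\rho(S_\phi+\rho)\quad\text{for all }\phi\in\Phi_J .$$

Under the null, $\mu_1=\phi^*(\mu_0)$ for some curve $\phi^*$. Taking $\bar\mu=\mu_0$ shows that $\phi^*\in\Phi$. For $\phi=\sigma_J\phi^*$, expand $\phi-\phi^*$ about $\hat\mu_0$ and use Lemma 2 and (2). This gives $S_\phi\le Ct^\gamma\le C\rho$, so the test accepts if $C_1$ is large.

If $D_\alpha\ge C_2\rho$, then (2) gives $S_\phi\ge C_2\rho/K$ for every curve. The test then rejects if $C_2$ is large. $\square$

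**Lemma 1.** *Let $h\le1$ and $N=\lceil1/h\rceil^d\le n^2$, and suppose $q_w$ is known. From a fold of size $n'\asymp n$ one can construct an estimator $\tilde\mu_w=\mu_w+b+\xi$, where $b$ is nonrandom, $\|b\|_\infty\le Ch^s$, and:*

*(i) for fixed bounded $v$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\langle v,\xi\rangle|\le C\{\|v\|_2\sqrt{x/n}+\|v\|_\infty x/n\};$$

*(ii) $\mathbb E\|\xi\|_2^2\le CN/n$;*

*(iii) $\|\xi\|_\infty\le C\{\sqrt{N\log n/n}+N\log n/n\}$ with probability at least $1-1/n$.*

*If $q_w$ is unknown and $N\le n^{1-c}$, the same holds conditionally on the $(X_i,W_i)$, on an event of probability at least $1-1/n$.*

**Proof.** Divide $[0,1]^d$ into $N$ equal cubes. Let $\Psi$ collect orthonormal bases of the polynomials of degree at most $m$ on each cube, and let $\Pi$ be the projection onto their span. Scaling and Taylor's theorem give
$$\|\Psi(\cdot)\|^2\le CN,\qquad\|\Pi v\|_\infty\le C\|v\|_\infty,\qquad\|\Pi\mu_w-\mu_w\|_\infty\le Ch^s.$$

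For known $q_w$, take
$$\tilde\mu_w=\Psi^\top\frac1{n'}\sum_{i:W_i=w}\frac{\Psi(X_i)Y_i}{q_w(X_i)} .$$
Its mean is $\Pi\mu_w$. The quantity $\langle v,\tilde\mu_w\rangle$ is an average of independent variables whose absolute moments of order $p\ge2$ are at most $C^pp!\,\|v\|_2^2\|v\|_\infty^{p-2}$. Bernstein's inequality gives (i), and the variance is at most $C\|v\|_2^2/n$.

For unknown $q_w$, use least squares on $\Psi$ within arm $w$. The Gram matrix $G=n'^{-1}\sum_{W_i=w}\Psi(X_i)\Psi(X_i)^\top$ is block diagonal with blocks of fixed size. By Bernstein's inequality, its eigenvalues lie in $[\varepsilon/2,2/\varepsilon]$ with probability at least $1-1/n$.

On this event each cube contains at most $Cn/N$ units of arm $w$. The least squares operator is therefore bounded in supremum norm. It reproduces piecewise polynomials, which gives the bias bound. Furthermore,
$$\langle v,\xi\rangle=\frac1{n'}\sum_{W_i=w}\bar v(X_i)\{Y_i-\mu_w(X_i)\},\qquad\bar v=\Psi^\top G^{-1}\langle\Psi,v\rangle.$$
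Here $n'^{-1}\sum_{W_i=w}\bar v(X_i)^2\le C\|v\|_2^2$ and $\|\bar v\|_\infty\le C\|v\|_\infty$. So (i) and the variance bound hold again.

In both cases, summing the variance bound over the basis gives (ii). Applying (i) to each basis function with $x=C\log n$ gives (iii). $\square$

**Lemma 2.** *For $0\le j\le J$ there are a set $\Phi_j\subset\Phi$ with $\log|\Phi_j|\le C2^{j\gamma/s}$ and a map $\sigma_j:\Phi\to\Phi_j$ such that, at every value taken by $\hat\mu_0$,*
$$|\phi-\sigma_j\phi|\le C2^{-j\gamma},\qquad|\phi'-(\sigma_j\phi)'|\le C2^{-j\alpha}.$$

**Proof.** Put $u=2^{-j}\ge t$. For each $\phi\in\Phi$, choose $\bar\mu$ as in the definition of $\Phi$, with minimizer $x_-$ and maximizer $x_+$. Define
$$p(y)=\bar\mu(x_-+y(x_+-x_-)),\qquad y\in[0,1].$$
The functions $p$ and $\bar\mu$ have the same range, an interval $I$. Both $p$ and $\phi\circ p$ lie in a fixed bounded univariate $s$-Hölder ball. Such a ball can be partitioned into $\exp(Cu^{-\gamma/s})$ sets of uniform diameter at most $u^\gamma$ (Kolmogorov and Tikhomirov, 1959).

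Fix one value $a_0$ of $\hat\mu_0$. Classify $\phi$ by the sets containing $p$ and $\phi\circ p$, and by $\lfloor\phi'(a_0)/u^\alpha\rfloor$. There are at most $\exp(Cu^{-\gamma/s})$ classes. Let $\sigma_j$ select one representative of each.

Let $\tilde\phi=\sigma_j\phi$, with associated function $\tilde p$, and put $\Delta=\phi-\tilde\phi$. Then
$$|\Delta(p)|\le|\phi(p)-\tilde\phi(\tilde p)|+K|p-\tilde p|\le Cu^\gamma,$$
so $|\Delta|\le Cu^\gamma$ on $I$. The closed $u$-neighbourhood $I^+$ of $I$ contains all values of $\hat\mu_0$.

Every point of $I^+$ is within $3u$ of a point where $|\Delta'|\le Cu^\alpha$. If $|I|\ge u$, this follows from the mean value theorem on a nearby subinterval of $I$ of length $u$. If $|I|<u$, use the point $a_0$. By (2), $|\Delta'|\le Cu^\alpha$ throughout $I^+$. Integrating from $I$ gives $|\Delta|\le Cu^\gamma$ on $I^+$. $\square$

### A.3 Lower bounds

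**Proof of Proposition 2(a).** Let $h^{-1}=\lceil n^{2/(4s+d)}\rceil$ and divide $[0,1]^d$ into cubes $Q$ of side $h$. Fix a smooth $b\ne0$ with compact support in $(0,1)^d$ and $\int b=0$. Let $b_Q$ be its rescaled copy on $Q$.

The null has $\mu_0=\mu_1=1/2$. The alternatives have $\mu_0=1/2$ and $\mu_1=1/2+ch^s\sum_Q\omega_Qb_Q$, with independent uniform signs $\omega_Q$. These lie in $\mathcal H$ for small $c$. Since $g'\ge1$, we have $\operatorname{Var}g(\mu_1(X))\ge\operatorname{Var}\mu_1(X)$, and hence $D_\alpha\ge ch^s\|b\|_2$.

The chi-squared divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+2c^2\|b\|_2^2h^{2s+d}\sum_Q\omega_Q\omega_Q'\Big)^n\le\exp(2c^4\|b\|_2^4n^2h^{4s+d}),$$
where $\omega'$ is an independent copy of $\omega$. For small $c$, the total variation distance is below $1-\delta$. $\square$

**Proof of Proposition 2(b).**

*Step 1: construction.* Let $p$ be the density on $(0,1)$ proportional to $e^{-1/u-1/(1-u)}$, extended by zero. Put $\chi(a)=\int_{a-3}^{a-1}p$. Then $\chi$ vanishes outside $(1,4)$ and equals one on $[2,3]$. The $j$th derivatives of $p$ and $\chi$ obey the standard bound $C^{j+1}(j!)^2$.

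Fix smooth functions $b_1,b_2$ with values in $[0,1]$ and compact support in $(0,1)^d$. Require that $b_1=1$ on the support of $b_2$, and that $b_2=1$ on some cube, which we call the *plateau*. Set
$$h^{-1}=\lceil n^{1/(2s+d)}\rceil,\qquad k=2\pi\lceil\log^4n\rceil,\qquad A=h^s/k,\qquad\theta=A^\gamma k^{-s-2},$$
and define
$$z(a)=\theta\,\chi(a/A)\sin(ka/A).$$

Divide $[0,1]^d$ into $N=h^{-d}$ cubes $Q$, and draw independent $U_Q\sim p$. On $Q$, with $b_1,b_2$ rescaled to $Q$, let
$$v=A(U_Qb_1+2b_2),\qquad\mu_1=\tfrac34+v,\qquad\mu_0=\tfrac14+v+\omega_Qz(v).$$
Under the null prior all $\omega_Q=1$. Under the alternative prior the $\omega_Q$ are independent uniform signs.

Both $v$ and $z(v)$ vanish near the cube boundaries. Their derivatives of order $j\le m+1$ are $O(Ah^{-j})$ and $O(\theta(k/h)^j)$ respectively. Their $s$-Hölder norms are thus $O(Ah^{-s}+\theta k^sh^{-s})=o(1)$, so $\mu_0,\mu_1\in\mathcal H$.

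*Step 2: the null prior satisfies $H_0$.* Take
$$g(a)=\tfrac{1+K}2\{a+z(a-\tfrac34)\}.$$
We have $\|z'\|_\infty=O(\theta k/A)=o(1)$, and the $\alpha$-Hölder constant of $z'$ is $O(\theta(k/A)^\gamma)=o(1)$. So $g\in\mathcal G_\alpha$. Because $z(\mu_0-3/4)=0$, the choice $\omega_Q\equiv1$ gives $\tau_g\equiv(1+K)/4$.

*Step 3: the alternative prior is separated.* On the plateau of $Q$,
$$\mu_1=\tfrac34+A(U_Q+2),\qquad\mu_0=\tfrac14+A(U_Q+2)+\omega_Q\theta\sin(kU_Q).$$
Place consecutive bins of length $\eta=\theta/(4A)$ in $[1/4,3/4]$. Up to logarithmic factors, $N\eta$ has order $h^{\alpha s-d}$. This is a positive power of $n$, since $\alpha s\le\alpha^*s<d$. By Chernoff's bound, with probability tending to one, each combination of a bin for $U_Q$ and a sign for $\omega_Q$ occurs in at least $cN\eta$ cubes.

Call $i$ good if $\sin(ku)\ge1/2$ throughout bins $i$ and $i+2$. Since $k\to\infty$ and $k\eta\to0$, there are at least $c/\eta$ good indices. For each good $i$, match cubes $Q$ having bin $i$ and sign $+1$ with cubes $Q'$ having bin $i+2$ and sign $-1$. This produces at least $cN$ disjoint pairs.

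Each pair has $A(U_{Q'}-U_Q)\in[\theta/4,3\theta/4]$. Therefore, for $x$ and $x'$ in the plateaus of $Q$ and $Q'$,
$$\mu_1(x')-\mu_1(x)\ge\theta/4,\qquad\mu_0(x')-\mu_0(x)\le-\theta/4. \tag{8}$$
It follows that $\tau_g(x')-\tau_g(x)\ge\theta/2$ whenever $g'\ge1$. Each plateau has volume $c/N$, so
$$D_\alpha\ge c\theta\ge c\,n^{-\gamma s/(2s+d)}(\log n)^{-4s-16}.$$

*Step 4: the mixtures are indistinguishable.* Condition on the $(X_i,W_i)$, which have the same law under both priors. With probability tending to one, every cube contains $n_Q\le2nh^d$ units, and then $n_QA^2\le2/k^2$. Under either mixture, responses in different cubes are independent.

The key identity is that, throughout $Q$,
$$z(v)=\theta\,\chi(U_Qb_1+2b_2)\sin(kU_Q+2kb_2). \tag{9}$$
Where $b_1=1$, this is the definition. Elsewhere $b_2=0$ and $U_Qb_1\le1$, so both sides vanish.

Let $F(u,\varphi)$ be the probability vector of the responses in $Q$ when $U_Q=u$ and the term $\omega_Qz(v)$ is replaced by
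$$\theta\,\chi(ub_1+2b_2)\sin(\varphi+2kb_2).$$
By (9), the signs $+1$ and $-1$ give $F(u,ku)$ and $F(u,ku+\pi)$. After averaging over $U_Q$, the two laws differ by
$$\mathcal I=\int G(u,ku)\,du,\qquad G(u,\varphi)=p(u)\{F(u,\varphi)-F(u,\varphi+\pi)\},$$
where $G=0$ for $u\notin(0,1)$.

Put $\ell=\lceil\log n\rceil$. For fixed $\varphi$, the success probabilities lie in $[1/5,4/5]$. Their $u$-derivatives of order $1\le j\le\ell$ are at most $A(C\ell^2)^j$ in absolute value. Lemma 3 below and Leibniz's rule give
$$\sup_{u,\varphi}\|\partial_u^\ell G(u,\varphi)\|_1\le(C\ell^3)^\ell .$$

Since $G(u,\varphi+\pi)=-G(u,\varphi)$, a change of variable shows that
$$\mathcal I=(-1)^j\int G(u+j\pi/k,\,ku)\,du\quad\text{for every integer }j.$$
Average these identities over $0\le j\le\ell$ with weights $2^{-\ell}\binom\ell j$. The integrand becomes, up to sign, $2^{-\ell}$ times an $\ell$th finite difference in the first argument, with step $\pi/k$. It vanishes outside an interval of length two. Hence
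$$\|\mathcal I\|_1\le2(C\ell^3/k)^\ell\le n^{-2}.$$

Summing over the $N\le n$ cubes shows that the total variation distance between the two mixtures tends to zero. Together with Steps 2 and 3, this proves (b). $\square$

**Lemma 3.** *Let $F(u)$ be the joint probability vector of $M$ independent Bernoulli variables with means $p_i(u)\in[1/5,4/5]$. Suppose $|p_i^{(j)}|\le A\Lambda^j$ for $1\le j\le\ell$. Then, for $0\le j\le\ell$,*
$$\|F^{(j)}\|_1\le(\Lambda\ell)^j(1+7A^2)^{M/2}.$$

**Proof.** The case $j=0$ is trivial. Put $\zeta_i=(Y_i-p_i)/\{p_i(1-p_i)\}$. Under $F$, these variables are independent and centred, with variance at most 7. Each factor of $F$ is affine in $p_i$, so Leibniz's rule gives
$$F^{(j)}/F=\sum_{1\le|S|\le j}c_S\prod_{i\in S}\zeta_i,\qquad|c_S|\le A^{|S|}\Lambda^j|S|^j.$$
The products are orthogonal under $F$. By Cauchy–Schwarz,
$$\|F^{(j)}\|_1^2\le\sum_S7^{|S|}c_S^2\le(\Lambda\ell)^{2j}(1+7A^2)^M.\qquad\square$$

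**Proof of Proposition 3.** Distance to a set is 1-Lipschitz, so the plug-in argument used for $\alpha=0$ gives the upper bound.

For the lower bound, use the priors of Proposition 2(b) with $\alpha=0$. The null pairs are comonotone. Under the alternative, take a matched pair of cubes, a point $x$ in the first plateau, and its translate $x'$ in the second. By (8), any comonotone pair differs from $(\mu_0,\mu_1)$ by at least $\theta/8$ in one coordinate at $x$ or at $x'$. Integrating over the $cN$ pairs of plateaus gives $D_{\rm co}\ge c\theta$ with probability tending to one. Step 4 of that proof completes the argument. $\square$
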